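# Exponentially Long Descents for Balanced Min Cost Flows with Scaling Steps or Circuit Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity scaling for convex costs works in a restnetwork in which every edge can change by at most Δ. We study descent methods on skew symmetric networks that use such steps, keep an integral admissible balanced flow and lower its cost in every iteration. We construct instances with $m$ edges, edge capacities at most two, linear costs of $O(m)$ bits and a prescribed initial flow on which every such method reaches the optimum, but only after $2^{\Omega(m)}$ steps. The bound is independent of the selection rule and is optimal up to the constant in the exponent. It also holds for integral steps along circuits. For both kinds of steps it is PSPACE-complete to decide whether a given flow can descend to an optimal one. Methods that pass through flows with excess are not covered.

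**Keywords:** Matching; Skew Symmetric Network; Capacity Scaling; Circuit Augmentation; Lower Bound

## 1. Introduction

Balanced flows allow matching problems to be treated by the methods of network optimization [1,2]. Soller [3] proposed a capacity scaling algorithm for balanced flows with convex costs. Following [4], he replaces each cost function by its two chords of length Δ at the current flow and limits every residual capacity to Δ [3, Equation (18)]. He also reports that several other methods, among them Cancel-and-Tighten, brought no improvement. This leaves open what cycle canceling, or any other descent method, can achieve in his restnetwork.

For ordinary flows, descent along cycles is polynomial under a suitable rule, both for linear costs [5] and for convex costs [6]. Linear programs can be solved by polynomially many steps along circuits if fractional points are allowed [7]. Separable convex integer programs can be solved by polynomially many steps along Graver elements [8]. With linear costs, an optimal balanced flow can be found in polynomial time [9].

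It is also known that Graver elements of a nonbipartite graph can use edges twice and can contain many odd cycles [10]. A descent with simpler steps may therefore get stuck. One could still hope that it is fast whenever it succeeds, and that the cases of success can be recognized.

In this paper we show that the first hope is false and that the second leads to a PSPACE-complete problem. Edge capacities one and two suffice. The results hold for the steps of Soller's restnetwork and for integral steps along circuits; see [11] for integral circuit walks. More generally, we obtain the bound $2^{\Omega(m/(k+1))}$ when each step may either change up to $k$ edges by two units or involve up to $k$ disjoint odd cycles. All these statements concern descents through integral admissible flows from a given start. The algorithm of [3] itself uses flows with excess and is not such a descent. We use none of the theorems of that paper.

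The classical exponential examples for flow algorithms [12] and the hardness results for the simplex method [13,14] concern particular selection rules. Lower bounds for all rules, together with PSPACE-completeness, are known for local search in hard problems such as maximum cut [15,16]. Those results are the closest in form to ours, and we borrow from them the idea of letting a descent carry out a computation. Arcs that reverse when traversed are familiar from motion planning [17]. Our contribution is to realize such a computation inside a weighted matching problem. The key is a single odd cut, which the costs force to be tight.

Section 2 defines the steps. In Section 3 we represent a system of two moving tokens by balanced flows, and in Section 4 we let the tokens simulate a machine. Section 5 contains the main theorems. Section 6 discusses which changes to the method avoid the lower bound, and Section 7 concludes.

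## 2. Balanced Flows and Their Steps

**Definition: instance, flow**

An instance consists of a simple graph $G=(V,E)$ with $m$ edges, degrees $b:V\to\mathbb N$, capacities $\mathrm{cap}:E\to\mathbb N$ and convex functions $C_e$. A *flow* is a vector $x\in\mathbb Z^E$ with

$$0\le x_e\le \mathrm{cap}(e)\quad(e\in E),\qquad \sum_{e\ni v}x_e=b(v)\quad(v\in V). \tag{1}$$

Its cost is $C(x)=\sum_e C_e(x_e)$.

The associated skew symmetric network has a source $s$, a drain $t$ and two vertices $v,v'$ for each $v\in V$. The arcs $(sv)$ and $(v't)$ have lower and upper capacity $b(v)$. An edge $e=uv$ gives two mates $(uv')$ and $(vu')$, each with capacity $\mathrm{cap}(e)$ and cost $C_e/2$. The admissible balanced flows on this network are exactly the solutions of (1) [2, Section 2.1]. We therefore work in $G$.

**Definition: steps**

A *step* leads from a flow $x$ to a different flow $\hat x$. Its *support* is the set of edges that change.

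- A *Δ-step* changes every edge by at most Δ. It raises $x_e$ only if $\mathrm{cap}(e)-x_e\ge\Delta$ and lowers $x_e$ only if $x_e\ge\Delta$.
- A *scaling step* is a Δ-step for some integer $\Delta\ge1$. A *unit step* is a 1-step.
- In a *circuit step*, $\hat x-x$ has minimal support among the nonzero real vectors whose entries sum to zero at every vertex.
- A *bowtie step* is a unit step whose support consists of a triangle and another cycle with exactly one common vertex.
- A step is *$k$-simple* if it changes at most $k$ edges by more than one unit, or if its support does not contain $k+1$ vertex-disjoint odd cycles.

The Δ-steps are the changes allowed by the residual capacities of [3, Equation (18)]. One step may use many cycles at once, and we do not restrict the order in which the values of Δ occur.

The supports of circuits are the even cycles, the pairs of odd cycles with one common vertex, and the pairs of disjoint odd cycles joined by a path [18]. Hence circuit steps are 2-simple, while unit steps are 0-simple. In a bowtie step the signs alternate at all vertices of degree two, which forces the second cycle to be odd. A bowtie step is thus both a scaling step and a circuit step.

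**Definition: descent**

Let $\mathcal S$ be a class of steps. An *$\mathcal S$-descent* is a sequence of consecutive steps from $\mathcal S$, each of which strictly lowers the cost. It is *maximal* if it cannot be continued.

For a small example take two disjoint triangles with unit capacities and join them by an edge of capacity two. Let $b=2$ at the ends of this edge and $b=1$ elsewhere. There are exactly two flows, with values 0 and 2 on the joining edge, and no scaling step connects them. We will use this obstruction as a lock. A further edge at the triangle can open the lock by making the value 1 possible.

## 3. Token Systems

**Definition: token system**

A token system consists of two disjoint loopless digraphs $D_0,D_1$ with roots $o_0,o_1$ and a set of *permits*. A permit is a triple $g=(a,q,\varepsilon_g)$, where $a$ is an arc of one digraph, $q$ is a node of the other and $\varepsilon_g\in\{1,-1\}$.

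A *position* is a 0/1 vector $y$ on the arcs such that each $D_i$ has a node $p_i$ with

$$\sum_{a\text{ leaves }v}y_a-\sum_{a\text{ enters }v}y_a=[v=o_i]-[v=p_i]\qquad(v\in D_i).$$

Here a bracket is 1 if its condition holds and 0 otherwise. We say that the *token* of $D_i$ is at $p_i$.

A *move* with permit $g=(a,q,\varepsilon_g)$ leads from a position $y$ to a position $\hat y$ obtained by adding $\varepsilon_g$ to $y_a$. It requires the token of the other digraph to be at $q$. The moving token crosses $a$ forwards if $\varepsilon_g=1$ and backwards otherwise.

**Definition: graph of a token system**

Every node $v$ of the digraphs is a vertex of $G$. Its degree $b(v)$ is its indegree, plus one if $v$ is a root. For every arc $a=(u,v)$ we add vertices $a_1,\dots,a_5$ and the edges

$$ua_1,\quad a_1a_2,\quad a_2v,\quad a_1a_3,\quad a_3a_4,\quad a_3a_5,\quad a_4a_5 .$$

We call $a_1a_3$ the *lock* of $a$ and $a_3a_4a_5$ its *triangle*. For a permit $(a,q,1)$ we add the edge $qa_3$. For a permit $(a,q,-1)$ we add a path of length two from $q$ to $a_3$, whose new middle vertex has $b=1$.

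We put $b(a_1)=2$ and $b(a_2)=b(a_4)=b(a_5)=1$. The degree $b(a_3)$ is two plus the number of negative permits for $a$. Locks have capacity two and all other edges have capacity one.

For a flow $x$ let $\alpha_a,\omega_a,\lambda_a$ be its values on $ua_1$, $a_1a_2$, $a_3a_4$. Let $h_g$ be its value on the edge of permit $g$ at $q$. These 0/1 values determine $x$. In particular the lock carries $2-\alpha_a-\omega_a$, and the triangle carries $\lambda_a,\lambda_a,1-\lambda_a$. The remaining conditions of (1) are

$$\sum_{a\text{ leaves }v}\alpha_a-\sum_{a\text{ enters }v}\omega_a+\sum_{g\text{ with node }v}h_g=[v\text{ is a root}], \tag{2}$$

$$\alpha_a+\omega_a=2\lambda_a+\sum_{g\text{ with arc }a}\varepsilon_gh_g . \tag{3}$$

We write $H(x)=\sum_g h_g$.

**Lemma 1: correspondence**

i) $H(x)$ is odd for every flow $x$.

ii) The flows with $H(x)=1$ correspond bijectively to the moves. The flow of a move from $y$ to $\hat y$ has $\lambda=y$, and the lock of each arc $a$ carries $2-y_a-\hat y_a$.

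iii) Suppose that a move $\nu$ starts where a move $\mu$ ends, and that they change different arcs. Then the step from the flow of $\mu$ to that of $\nu$ is a bowtie step.

iv) Every scaling step is a unit step.

**Proof:**

i) Summing (2) over the nodes of $D_0$ gives

$$\sum_{a\in D_0}(\alpha_a-\omega_a)+\sum_{g\text{ with arc in }D_1}h_g=1. \tag{4}$$

By (3), the first sum has the same parity as the sum of the $h_g$ with arc in $D_0$.

ii) Let $g=(a,q,\varepsilon_g)$ be the only permit with $h_g=1$. By symmetry assume $a\in D_0$. On every other arc (3) gives $\alpha=\omega=\lambda$. Now (4) gives $\alpha_a=1$ and $\omega_a=0$, and (3) gives $\lambda_a=(1-\varepsilon_g)/2$.

By (2), both $\omega$ and $\alpha$ are positions with the token of $D_1$ at $q$. The token of $D_0$ is at the tail of $a$ in $\omega$ and at its head in $\alpha$. These positions form a move with permit $g$ that starts at $\lambda$.

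Conversely, given a move from $y$ to $\hat y$, put $\alpha=\max(y,\hat y)$, $\omega=\min(y,\hat y)$ and $\lambda=y$, and let $h$ indicate its permit. Then (2) and (3) hold.

iii) Let $p_0,p_1$ be the token nodes in the common position $y$, and let $a$ be the arc of either move. In the flow of that move $(\alpha_a,\omega_a)=(1,0)$, and in the other flow $\alpha_a=\omega_a=y_a$. So the step changes the connection from $a_1$ to the end of $a$ that holds the token in $y$. It also changes the lock, by one unit, and the connection from $a_3$ to the node of the permit. Together these edges form a path between $p_0$ and $p_1$.

The paths for the two arcs are internally disjoint and form a cycle. The only other change is in $\lambda$, on the triangle of the arc of $\mu$. This triangle meets the cycle in one vertex.

iv) For $\Delta\ge2$ only locks can change. They are pairwise disjoint, so (1) prevents any change. ∎

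Part i) is the odd cut mentioned in the introduction. A large cost on the permits will confine every descent to flows with $H=1$. The next lemma will restrict the steps between such flows.

**Lemma 2: separation**

If two moves have no position in common, then some arc has value 0 in both positions of one move and value 1 in both positions of the other.

**Proof:**

Suppose there is no such arc. Then all four positions agree outside the arcs changed by the two moves. If these arcs coincide, the moves have the same two positions. Otherwise let $a$ be the arc of the first move. One of its positions agrees with the second move at $a$, and this is also a position of the second move. ∎

## 4. Ranked Machines

**Definition: machine**

A machine has finitely many states and a vector $\sigma$ of bits. Each state $u$ reads a fixed bit $j(u)$. For each $\beta\in\{0,1\}$ it has at most one *rule*

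$$\rho:(u,\beta)\to(\hat u,\hat\beta).$$

This rule applies to a configuration $(u,\sigma)$ with $\sigma_{j(u)}=\beta$. It overwrites that bit by $\hat\beta$ and enters state $\hat u$. The machine halts when no rule applies.

A machine is *ranked* if it comes with nonnegative integers $\varphi(u)$ and $w_j$ such that every rule lowers the rank

$$\Phi(u,\sigma)=\varphi(u)+\sum_jw_j\sigma_j \tag{5}$$

by exactly one.

We build a token system from a ranked machine. For each bit $j$, the digraph $D_0$ contains a directed cycle

$$o_0\to d_{j0}\to d_{j1}\to o_0,$$

called *cell* $j$. For each state $u$ it contains a leaf $[u]$ with an arc from $o_0$. For each rule $\rho$ with left side $(u,\beta)$ it contains a leaf $[\rho]$ with an arc from $d_{j(u)\beta}$. The digraph $D_1$ is a star directed away from $o_1$, with a leaf $\langle u\rangle$ for each state and a leaf $\langle\rho\rangle$ for each rule.

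The positions are easily listed. The arc of a leaf has value 1 exactly when the token is at that leaf. If the token of $D_0$ is at $d_{j\beta}$ or at a leaf attached to it, then cell $j$ has the values 100 for $\beta=0$ and 110 for $\beta=1$. Every other cell has the values 000 or 111, and we read its common value as the bit $\sigma_j$. In particular, the token can go from $o_0$ to $d_{j\beta}$ only if $\sigma_j=\beta$. Going from $d_{j\beta}$ to $o_0$ leaves $\sigma_j=\beta$.

We issue one permit for each transition in the following table, where $j=j(u)$. Stages 1 and 2 are present for every state $u$. The others are present for every rule $\rho:(u,\beta)\to(\hat u,\hat\beta)$, except that stage 8 is omitted if $\hat\beta=\beta$.

| Stage | Tokens before | Tokens after |
|---|---|---|
| 1 | $[u],\ o_1$ | $[u],\ \langle u\rangle$ |
| 2 | $[u],\ \langle u\rangle$ | $o_0,\ \langle u\rangle$ |
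| 3 | $o_0,\ \langle u\rangle$ | $d_{j\beta},\ \langle u\rangle$ |
| 4 | $d_{j\beta},\ \langle u\rangle$ | $[\rho],\ \langle u\rangle$ |
| 5 | $[\rho],\ \langle u\rangle$ | $[\rho],\ o_1$ |
| 6 | $[\rho],\ o_1$ | $[\rho],\ \langle\rho\rangle$ |
| 7 | $[\rho],\ \langle\rho\rangle$ | $d_{j\beta},\ \langle\rho\rangle$ |
| 8 | $d_{j\beta},\ \langle\rho\rangle$ | $d_{j\hat\beta},\ \langle\rho\rangle$ |
| 9 | $d_{j\hat\beta},\ \langle\rho\rangle$ | $o_0,\ \langle\rho\rangle$ |
| 10 | $o_0,\ \langle\rho\rangle$ | $[\hat u],\ \langle\rho\rangle$ |
| 11 | $[\hat u],\ \langle\rho\rangle$ | $[\hat u],\ o_1$ |

The position with tokens at $[u],o_1$ and bits $\sigma$ represents the configuration $(u,\sigma)$. Passing through the table executes the applicable rule. If there is none, the tokens stop after stage 2. Consecutive moves always change different arcs.

**Definition: level**

The level of a move $\mu$ of stage $i$ is

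$$\ell(\mu)=\begin{cases}11\,\Phi(u,\sigma)-i,& i\le9,\\ 11\,\Phi(\hat u,\sigma)+11-i,& i\ge10.\end{cases} \tag{6}$$

Here $\sigma$ is read from the cells, except that in stages 3 to 9 we put $\sigma_j=\beta$. This assigns a level to every move, whether or not it occurs in a run.

**Lemma 3: levels**

i) At most one move starts at any position.

ii) Moves that end at the same position have the same level.

iii) If $\nu$ starts where $\mu$ ends, then $\ell(\mu)-\ell(\nu)\in\{1,2\}$.

iv) All levels are at least $-2$. Equality holds exactly for the stage 2 moves of configurations of rank zero.

v) Let $e_l$ be the middle arc of cell $l$. If $\mu$ starts at $y$, then $\ell(\mu)-11\sum_lw_ly_{e_l}$ depends only on the permit of $\mu$.

**Proof:**

i) The token pair determines the next permit, except at $(o_0,\langle u\rangle)$. There only the permit with $\beta=\sigma_j$ can be used.

ii) The token pair determines the previous permit, and thus the previous move, except at $([u],o_1)$. All moves ending at such a position have stage 11 and level $11\Phi(u,\sigma)$.

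iii) Within stages 1 to 9 the level falls by one, or by two when stage 8 is omitted. Note that the passage from stage 2 to stage 3 requires $\sigma_j=\beta$. After stage 9 cell $j$ holds $\hat\beta$, so (6) switches to a configuration whose rank is smaller by one. The level again falls by one. The passages from stage 10 to 11 and from 11 to 1 are immediate.

iv) Ranks are nonnegative. In stages 3 to 9 a rule applies to $(u,\sigma)$, so its rank is at least one. The claim follows from (6).

v) A cell with constant values has $y_{e_l}=\sigma_l$. Only cell $j$ in stages 3 to 9 needs separate attention. There both its values in $y$ and the bit $\beta$ are determined by the permit. ∎

## 5. The Lower Bound

We now combine the two constructions.

**Theorem 1: simulation**

Let a ranked machine have $N$ states and bits in total and at least one configuration of rank zero. Let an initial configuration of rank $\Phi_0$ and an integer $k\ge0$ be given. In time polynomial in $k$ and the encoding length of the machine, one can construct a flow $x^0$ on an instance with $O(N(k+1))$ edges, edge capacities at most two and nonnegative integer linear costs.

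All scaling steps of this instance are unit steps. If $\mathcal S$ contains all bowtie steps and only $k$-simple steps, then:

i) All maximal $\mathcal S$-descents from $x^0$ end at the same flow.

ii) This flow is optimal if and only if the machine halts with rank zero.

iii) In that case every maximal $\mathcal S$-descent from $x^0$ has more than $3\Phi_0$ steps.

**Proof:**

*The graph.* Put $L=k+1$. In the token system of Section 4 replace each arc by a directed path of $L$ *pieces*. Each piece receives a copy of every permit of its arc.

Consider a move of the new system. By conservation, the pieces of the same arc before the changed piece have value 1, and those after it have value 0. On every other arc all pieces have a common value. Hence the new moves arise by dividing each original move $\mu$ into $L$ consecutive *parts* $(\mu,1),\dots,(\mu,L)$, and there are no others.

Let $G$ be the graph of the new system. It has $O(NL)$ edges. By Lemma 1 its scaling steps are unit steps, and we may identify its flows with $H=1$ with the parts.

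*The costs.* Give the part $(\mu,r)$ the value

$$L\,\ell(\mu)-r. \tag{7}$$

Let $f_l$ be the first piece of $e_l$. If $\mu$ starts at $y$, then $\lambda_{f_l}=y_{e_l}$ unless $\mu$ changes $e_l$. In that case both numbers are determined by the permit of the part. This permit also determines $r$. By Lemma 3 v) there are therefore integers $\kappa_g$ such that (7) equals

$$11L\sum_lw_l\lambda_{f_l}+\sum_g\kappa_gh_g. \tag{8}$$

They can be read off from (6).

Let $R$ be the sum of the absolute values of the coefficients in (8), and put $K=R+1$. We define $C(x)$ as (8) plus $KH(x)$. This is a linear cost with nonnegative integer coefficients. All variables in (8) are 0 or 1, so its values on any two flows differ by at most $R$. By Lemma 1 i), a flow that is not a part has $H\ge3$. Its cost exceeds that of every part by at least $2K-R>K$.

*The possible steps.* Consider a $k$-simple step from a part of $\mu$ to a part of $\nu$. Suppose that $\mu$ and $\nu$ have no common position. By Lemma 2 and Lemma 1 ii), there is an arc whose $L$ pieces all change their lock by two units and also change their triangle. The step then changes $k+1$ edges by two, and its support contains $k+1$ disjoint odd cycles. This is impossible.

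So $\mu$ and $\nu$ share a position. By Lemma 3 i)–iii) their levels differ by at most two. By (7), the step changes the cost by less than $3L$.

*The descents.* In the original token system, start at the position of the initial configuration and repeat the unique available move. Let $Y$ be the set of positions visited. The last move $\mu^*$ is the stage 2 move of the halting configuration, and no other move ends where $\mu^*$ ends. Let $\mathcal R$ be the set of all parts of moves that end in $Y$. We take for $x^0$ the first part of the first move.

A cost-reducing step of $\mathcal S$ from $(\mu,r)\in\mathcal R$ leads to a part of a move $\nu$ that shares a position with $\mu$. By (7) we have $\ell(\nu)\le\ell(\mu)$. Thus $\nu$ cannot end where $\mu$ starts. If both start at the same position, they are equal. In the remaining cases $\nu$ starts or ends where $\mu$ ends, so it ends in $Y$. Every descent from $x^0$ therefore stays in $\mathcal R$.

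Conversely, every member of $\mathcal R$ other than $(\mu^*,L)$ has a cheaper successor. This is the next part of the same move or the first part of the following move. By Lemma 1 iii) it is reached by a bowtie step. Hence every maximal descent ends at $(\mu^*,L)$, which proves i).

By Lemma 3 iv) the optimal cost is $K-3L$. The flow $(\mu^*,L)$ attains it exactly when the halting configuration has rank zero. This proves ii).

Finally $C(x^0)=K+L(11\Phi_0-1)-1$, which exceeds the optimum by more than $11L\Phi_0$. Every step gains less than $3L$, and iii) follows. ∎

It remains to find small ranked machines with long runs.

**Lemma 4: clock**

Let $M$ be any machine with an initial configuration, and let $n\ge1$. There is a ranked machine with $2n+2$ times as many states and $n$ additional bits that has the following properties.

i) Its numbers $\varphi$ and $w$ have $O(n)$ bits, and it has a configuration of rank zero.

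ii) Its initial rank is $2^{n+2}-n-3$.

iii) It halts with positive rank if $M$ halts after fewer than $2^n$ steps, and with rank zero otherwise.

**Proof:**

We add clock bits $1,\dots,n$. For each state $u$ of $M$ we use states $(u,F_j)$ for $0\le j\le n$ and $(u,S_j)$ for $1\le j\le n+1$. State $(u,F_0)$ executes the applicable rule of $u$, if there is one, and enters $(\hat u,S_1)$. For $1\le j\le n$ the states $(u,S_j)$ and $(u,F_j)$ read clock bit $j$:

- On reading 0, state $(u,S_j)$ keeps the bit and enters $(u,S_{j+1})$.
- On reading 1, state $(u,S_j)$ writes 0 and enters $(u,F_{j-1})$.
- On reading 0, state $(u,F_j)$ writes 1 and enters $(u,F_{j-1})$.

There are no other rules. We give the bits of $M$ weight zero and put

$$w_j=2^{j+1}-2,\qquad \varphi(u,S_j)=n+1-j,\qquad \varphi(u,F_j)=2^{j+2}+n-j-3 .$$

Each rule lowers the rank by one, because

$$\varphi(u,F_0)-\varphi(\hat u,S_1)=\varphi(u,S_j)-\varphi(u,S_{j+1})=1,$$

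$$\varphi(u,S_j)+w_j-\varphi(u,F_{j-1})=\varphi(u,F_j)-w_j-\varphi(u,F_{j-1})=1 .$$

We start with the initial configuration of $M$, with second component $F_0$ and with all clock bits equal to 1. The initial rank is $n+1+\sum_jw_j=2^{n+2}-n-3$.

After each step of $M$, the clock is decreased by one as a binary number. After step $2^n$ the scan finds the clock at zero and halts in some state $(u,S_{n+1})$ with rank zero. If $M$ halts earlier, the new machine halts in some state $(u,F_0)$ with positive rank. ∎

**Theorem 2: exponential descents**

For all $n\ge1$ and $k\ge0$ there is a flow $x^0$ on an instance with $O(n(k+1))$ edges, edge capacities at most two and nonnegative integer linear costs of $O(n+\log(k+1))$ bits, such that the following holds. If $\mathcal S$ contains all bowtie steps and only $k$-simple steps, then every maximal $\mathcal S$-descent from $x^0$ ends at an optimal flow and has more than $2^n$ steps.

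In particular this applies to the class of scaling steps and, if $k\ge2$, to the class of circuit steps.

**Proof:**

Let $M$ have one state and one bit, and let it always rewrite the value that it reads. It never halts. We apply Lemma 4 and then Theorem 1, with $N=O(n)$ and $\Phi_0\ge2^{n+1}$. Expression (8) has $O(nL)$ coefficients of absolute value $O(L2^n)$, which gives the bound on the costs. ∎

An instance with edge capacities at most two has at most $3^m$ flows. For fixed $k$ the bound $2^{\Omega(m)}$ is therefore optimal up to the constant in the exponent.

Theorem 2 covers the canceling of minimum mean valid cycles in the restnetwork of [3, Equation (18)]. It also covers a method that finds the best of all scaling steps in every iteration.

**Theorem 3: recognition**

Let $\mathcal S$ be the class of scaling steps or the class of circuit steps. Suppose we are given a flow $x^0$ on an instance with edge capacities at most two and nonnegative integer linear costs written in binary. It is PSPACE-complete to decide whether some $\mathcal S$-descent leads from $x^0$ to an optimal flow.

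**Proof:**

The optimal cost can be computed in polynomial space. A descent can be guessed and checked one step at a time. The problem is thus in NPSPACE, which equals PSPACE by Savitch's theorem.

For hardness, take a language in PSPACE and an input word. The language is decided by a deterministic Turing machine that works on a binary tape of polynomial length, initially holding an encoding of the word. We turn it into a machine $M$ whose bits are the tape cells and whose states are the pairs of a control state and a head position. Accepting states idle forever, and rejecting states have no rules.

Choose a polynomially bounded $n$ such that $2^n$ is at least the number of configurations of $M$. If the word is rejected, $M$ halts after fewer than $2^n$ steps. Otherwise it never halts. Lemma 4 and Theorem 1 with $k=2$ now give, in polynomial time, an instance in which a descent reaches an optimal flow exactly when the word is accepted. ∎

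## 6. Possible Improvements

Strict convexity does not remove the lower bound. Add $x_e^2-\mathrm{cap}(e)\,x_e$ to the cost of every edge. This subtracts one for each lock of value 1. By (3) there are at most $H(x)$ such locks, and there is exactly one if $H(x)=1$. After $K$ is increased by one, the costs of all parts are unchanged and no other flow has become cheaper. The descents of Theorem 2 therefore remain the same.

Limited uphill steps do not help either. The proof of Theorem 1 works for every $K>R$. A sequence of $k$-simple steps from $x^0$ whose costs stay below $C(x^0)+K$ visits only parts. Each of its steps changes the cost by less than $3L$, so it needs more than $3\Phi_0$ steps to reach the optimum. We make no claim about sequences with unrestricted costs.

What does help is to allow changes by two units on all edges at once. The following standard decomposition argument shows this. It also shows that the slow progress of unit steps requires odd cycles.

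**Lemma 5: wider steps**

Let all edge capacities be at most $U$, let the costs be convex, and let $x^*$ be an optimal flow. From any nonoptimal flow $x$ there is a step that changes each edge by at most two and lowers the cost by at least $(C(x)-C(x^*))/U$. If $G$ is bipartite, it can be chosen as a unit step.

**Proof:**

The difference $z=x^*-x$ decomposes into closed walks that alternate between raised and lowered edges and together use each edge $e$ exactly $|z_e|$ times. A walk $v_0v_1v_2\cdots$ starting with a raised edge lifts to the closed walk $v_0v_1'v_2\cdots$ in the skew symmetric restnetwork. The lifts sum to an integer circulation with values between 0 and $U$. By the integer decomposition property of totally unimodular systems [19], this is a sum of $U$ circulations with values in $\{0,1\}$.

Projecting back gives $z=z^1+\dots+z^U$. Each $z^i$ preserves all degrees, has entries of absolute value at most two and agrees in sign with $z$. Thus $x+z^i$ is a flow. Convexity gives

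$$\sum_{i=1}^U\bigl(C(x+z^i)-C(x)\bigr)\le C(x^*)-C(x),$$

and the smallest term provides the step.

If $G$ is bipartite, we start all walks in the same color class. The lifts then use only one arc of each pair of mates, so all entries of $z^i$ have absolute value at most one. ∎

For $U=2$, the best unit step in a bipartite graph thus removes at least half of the gap to the optimal cost. At the start of our examples it removes only a fraction $2^{-\Omega(m)}$, where we take $k$ fixed.

## 7. Conclusion

We have shown that no selection rule turns the scaling restnetwork of [3] into a polynomial descent method for balanced flows from an arbitrary initial flow. Integral circuit steps have the same limitation. With edge capacities at most two, both kinds of descent can be forced to take $2^{\Theta(m)}$ steps, and deciding whether they can reach the optimum is PSPACE-complete. It remains open whether unit steps with no restriction on the intermediate costs can also require exponentially long sequences at these capacities.
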